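# Self-Attraction Is Dry Friction: The Escape Law of FOCUS

Claude

*Autonomous unpublished manuscript*

## Abstract

The FOCUS optimizer adds to Signum a constant pull toward a moving average of the parameters. This pull was proposed as an extra energy that favors small volumes. We ask what energy it actually adds. For Gaussian gradient noise, small learning rates and long memory, we prove that it acts as dry friction: the cost of a fluctuation is a weighted $\ell_1$ length. In the noise-dominated regime, for any dimension and momentum, we find the exact exponent of the escape probability. For every irrational attraction strength we also find the exact exponent of the mean escape time. The barriers of FOCUS stay positive as the noise grows, whereas those of Signum vanish. The price is that they measure the width of a basin and forget its depth. On a tilted periodic loss that signSGD descends, FOCUS can climb forever.

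## 1 Introduction

Gradient noise decides how long an optimizer stays in a basin and where it goes next. A mechanism that suppresses fluctuations may therefore also change which minima are selected.

Liu, Liu and Gore (2025) introduced one such mechanism. Their optimizer, FOCUS, pulls each parameter toward its own exponential moving average with a force of fixed size. In their GPT-2 experiments it was more stable than Signum. They explain the design through a free energy, to which the attraction contributes a term that opposes the entropic preference for wide regions. They do not identify this term.

It is not obvious that there is one. The moving average follows the parameters, and it forgets a minimum long before an escape is complete. So the attraction is not a potential well centered at that minimum. We identify its contribution by computing the exponential rate of escapes.

Section 2 gives a mechanical picture and the model. Section 3 states the escape laws, and Section 4 applies them to stability and to the selection of minima. We review related works in Section 5 and return to the free energy in Section 6. Proofs are in the appendices.

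The results give an **exact escape law** for the discrete algorithm, with no diffusion approximation. They also reveal an **implicit bias toward wide basins**, produced by a force that was designed to help in narrow ones.

## 2 Methods

### 2.1 Picture of the attraction

Think of the moving average as an anchor. Signum pushes a coordinate by $\pm1$, and the attraction pulls it toward the anchor with strength $\gamma$. If the mean push is smaller than $\gamma$, the coordinate is pinned. It can then travel in two ways.

It can *creep*. The coordinate fluctuates around a point slightly downhill of the anchor, and the anchor slowly follows. This is the typical motion.

It can also *slide*. During an unusual run of pushes, the coordinate stays on one side of the anchor and drags it along. The attraction then opposes the motion with the same strength at every speed, as dry friction does. An escape should be the cheapest combination of free creep and costly slides.

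### 2.2 Model

Fix a loss $L\in C^2(\mathbb R^d)$, a noise level $\sigma>0$, a momentum $\beta_1\in[0,1)$ and an attraction strength $\gamma\in(0,1)$. With independent standard Gaussian vectors $\xi_t$, FOCUS is

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\big(\nabla L(\theta_{t-1})+\sigma\xi_t\big),\\
\theta_t&=\theta_{t-1}-\eta\big(\operatorname{sign}(m_t)+\gamma\operatorname{sign}(\theta_{t-1}-\hat\theta_{t-1})\big),\\
\hat\theta_t&=\beta_2\hat\theta_{t-1}+(1-\beta_2)\theta_t .
\end{aligned}
$$

We use a constant learning rate and no weight decay. We set $m_0=0$ and $\operatorname{sign}(0)=1$, and initialize $\hat\theta_0=\theta_0$ in place of bias correction. Signum is the case $\gamma=0$, and signSGD is the case $\gamma=\beta_1=0$ (Bernstein et al., 2018).

Put $\epsilon=(1-\beta_2)/\beta_2$. Unless stated otherwise, limits are taken as

$$\epsilon\to0,\qquad \eta/\epsilon\to0. \tag{1}$$

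The memory thus lasts many steps, but far fewer than are needed to cross a basin. The noise level stays fixed.

### 2.3 Friction and creep speed

Let $\tilde Z$ be the stationary scalar process $\tilde Z_t=\beta_1\tilde Z_{t-1}+(1-\beta_1)\xi_t$. Its variance is $\nu^2=(1-\beta_1)/(1+\beta_1)$. A coordinate with constant gradient $\sigma\alpha$ receives the pushes

$$\tilde s^\alpha_t=-\operatorname{sign}(\alpha+\tilde Z_t),\qquad r(\alpha):=\mathbb E\tilde s_t^\alpha=1-2\Phi(\alpha/\nu),$$

where $\Phi$ is the normal distribution function. The pinning condition $|r(\alpha)|<\gamma$ reads

$$|\alpha|<\alpha_*:=\nu\,\Phi^{-1}\big((1+\gamma)/2\big).$$

For such $\alpha$, the **friction** $\kappa(\alpha)$ is the positive root of

$$\Lambda(\alpha,\kappa)=\gamma\kappa,\qquad \Lambda(\alpha,\lambda)=\lim_{n\to\infty}\frac1n\log\mathbb E\exp\Big(\lambda\sum_{t=1}^n\tilde s_t^\alpha\Big). \tag{2}$$

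It is continuous and nondecreasing (Lemma A.1), and it is positive even at zero gradient. Without momentum, (2) becomes $\Phi(-\alpha)e^\kappa+\Phi(\alpha)e^{-\kappa}=e^{\gamma\kappa}$.

The **creep speed** is $v(\alpha)=\mathbb EX_0$, where $X$ is the stationary solution of

$$X_t=\operatorname{soft}(X_{t-1})+\tilde s_t^\alpha,\qquad \operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\gamma)^+, \tag{3}$$

constructed in Lemma A.3. It is odd and strictly decreasing. For irrational $\gamma$, the only case in which we use it, Lemma A.4 shows that it is continuous.

## 3 Escape analysis

Write $a(x)=\nabla L(x)/\sigma$ and $b_i(x)=v(a_i(x))$. The loss strictly decreases along $\dot x=b(x)$ away from critical points.

Let $D$ be a bounded open set with $\partial D=\partial\bar D$, and let $\tau=\min\{t:\theta_t\notin D\}$. We assume that noise dominates on $D$:

$$\max_{x\in\bar D}\|a(x)\|_\infty<\alpha_*. \tag{4}$$

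For any given $L$ and $D$, this holds once $\sigma$ is large enough.

**Definition 3.1 (Routes and barriers).** A *slide* is a segment in a coordinate direction $\pm e_i$. Its cost is $\int\kappa(\pm a_i(x))\,|dx_i|$. A *creep* is an arc of a solution of $\dot x=b(x)$, and costs nothing. A *route* is a finite concatenation of slides and creeps. Let $B(x)$ be the infimum of the costs of routes in $\bar D$ from $x$ to $\partial D$. Let $B_0(x)$ be the same infimum over routes made only of slides.

**Theorem 3.2 (Friction law).** *Let $\gamma\in(0,1)$ and $\theta_0=x\in D$, and assume (4). If $\eta T\to\infty$ and $\eta\epsilon T\to0$, then*

$$-\eta\log\mathbb P(\tau\le T)\to B_0(x).$$

On longer horizons, creep matters too.

**Theorem 3.3 (Arrhenius law).** *Let $\gamma$ be irrational and assume (4). Let $\theta_0=x_*\in D$ be a local minimum, and suppose that $B$ vanishes at any other critical point in $D$. Then*

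$$\eta\log\mathbb E\tau\to B(x_*),\qquad \eta\log\tau\to B(x_*)\ \text{ in probability}.$$

Irrationality enters at one point: it makes the offset from the anchor equidistribute modulo $2\gamma\eta$. For rational $\gamma$ the iterates lie on a lattice, and we do not determine the mean escape time. Theorem 3.2 does cover these values, including the value $0.2$ used for GPT-2.

The cost is simplest for weak attraction. Put $\varsigma^2=\frac2\pi\sum_{k\in\mathbb Z}\arcsin(\beta_1^{|k|})$. As $\gamma\to0$, uniformly under (4), a route $\Gamma$ of slides from $x$ to $x'$ costs

$$\frac2{\varsigma^2}\left[\frac{\sqrt{2/\pi}}{\nu\sigma}\big(L(x')-L(x)\big)+\big(\gamma+o(\gamma)\big)\operatorname{length}_{\ell_1}(\Gamma)\right]. \tag{5}$$

The first term is the usual loss barrier. The second is the term added by the attraction. It is the work done against dry friction, so it depends on the path.

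## 4 Consequences

Limits in $\sigma$ below are taken after the limit (1).

### 4.1 Stability

As $\sigma\to\infty$, continuity of $\kappa$ gives

$$B_0(x)\to\kappa(0)\operatorname{dist}_{\ell_1}(x,\partial D)>0 .$$

The loss has disappeared from the barrier. For a quadratic basin, the long-run barrier has the same limit.

**Corollary 4.1 (Loss spikes).** *Let $L(x)=\frac12x^\top Hx$ with $H\succ0$, and let $D=\{L<\Delta\}$. Put $H_{\max}=\max_iH_{ii}$ and $W=\sqrt{2\Delta/H_{\max}}$. If $H_{\max}W<\sigma\alpha_*$, then*

$$\kappa(0)W\le B(0)\le B_0(0)\le\kappa(H_{\max}W/\sigma)\,W.$$

At large noise, the barrier against a spike of height $\Delta$ thus scales as $\sqrt\Delta$. The relevant sharpness is the largest diagonal entry of the Hessian. Signum has no comparable protection.

**Proposition 4.2 (Signum).** *Let $\gamma=0$. There is a constant $C$, depending only on $L$, $D$ and $\beta_1$, such that for all $\sigma\ge1$,*

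$$\limsup_{\eta\to0}\ -\eta\log\mathbb P(\tau\le C\sigma/\eta)\le C/\sigma .$$

At equal learning rates, the ratio of the two escape exponents therefore grows at least linearly in $\sigma$.

### 4.2 Selection

Let $d=1$, and let a minimum $x_*$ be the only critical point in $D=(x_-,x_+)$. Creep never moves away from $x_*$, so an escape must slide over one whole side of the basin. Hence

$$B(x_*)=B_0(x_*)=\min_\pm\left|\int_{x_*}^{x_\pm}\kappa\big(|L'(x)|/\sigma\big)\,dx\right|\ \xrightarrow[\sigma\to\infty]{}\ \kappa(0)\min_\pm|x_\pm-x_*| .$$

With enough noise, FOCUS leaves a narrow basin exponentially sooner than a wide one, whatever their depths. It also tends to leave by the shorter side, even when that side is higher. This can repeat indefinitely.

**Theorem 4.3 (Perpetual climbing).** *Let $d=1$, $\theta_0=0$, and let $\gamma$ be irrational. Suppose that $L'$ has period one, is positive on $(0,\ell)$ and is negative on $(\ell,1)$. Assume $\ell<1/2$ and $L(1)>L(0)$. For every sufficiently large $\sigma$, and then all sufficiently small $\epsilon$ and $\eta/\epsilon$, almost surely*

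$$L(\theta_t)\to+\infty\ \text{ for FOCUS},\qquad L(\theta_t)\to-\infty\ \text{ for signSGD}.$$

The noise here is unbiased, symmetric and the same at every point. When $\beta_1=0$, the two algorithms differ only by the attraction.

## 5 Related works

**Attraction to averaged parameters.** Elastic averaging (Zhang et al., 2015), Entropy-SGD (Chaudhari et al., 2017) and Lookahead (Zhang et al., 2019) couple the iterate linearly to a slower variable. Entropy-SGD does so to favor wide minima. Au and Block (2026) study a linear pull toward the moving average, proving convex convergence rates and improvements on quadratics. Liu et al. (2025) give a convex regret analysis of FOCUS with a decaying force, which we do not use. We know of no earlier escape law for FOCUS.

**Escape from minima.** We follow the approach of Freidlin and Wentzell (2012), which Azizian et al. (2024; 2025) developed for discrete SGD. Their results do not cover the moving anchor or the discontinuous force. Escape governed by width is known under heavy-tailed noise, through large jumps and on polynomial time scales (Şimşekli et al., 2019). Here the steps are bounded, the noise is Gaussian, and width enters the exponent.

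**Self-interacting diffusions.** The closest escape theorem is that of Aleksian, Kurtzmann and Tugaut (2023), following Herrmann et al. (2008). For a smooth interaction $W$ averaged over the whole past, their barrier is $\inf_{x\in\partial D}[L(x)+W(x-x_*)-L(x_*)]$. There the memory stays concentrated at $x_*$ during an escape. In our regime it travels with the iterate, which leads to a cost along the path.

**Friction and switching walks.** De Gennes (2005) studied Brownian motion with dry friction built into the equation. Bonaschi and Peletier (2014) obtained rate-independent dissipation as a limit of large-deviation functionals for a jump process. With a fixed anchor and no momentum, our offset is a switching random walk (Vysotsky, 2024). Equation (2) is a Cramér–Lundberg equation. Lemma A.3 uses the backward construction of Loynes (1962), and Lemma A.4 uses the Fourier criterion for skew products (Furstenberg, 1961).

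## 6 Discussion

The attraction does concentrate the trajectory, which typically stays within $O(\eta)$ of its anchor. Between basins it has a different effect. Every unit of sliding costs friction, so a wider basin is harder to leave. For a Langevin particle in a nondegenerate well, width affects only the prefactor of the escape time. For FOCUS it affects the exponent.

The stability also costs speed. A pinned coordinate creeps by $\eta\epsilon|v(\alpha)|$ per step, compared with $\eta|r(\alpha)|$ for Signum. So FOCUS reduces the effective step size of noisy coordinates by a factor of order $1-\beta_2$, although every individual step has order $\eta$.

Our results are asymptotic and assume independent additive noise. They do not say how close the GPT-2 setting is to the limit (1). Correlated noise, coordinates that violate (4), and mean escape times at rational $\gamma$ remain open.

## A One-coordinate estimates

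Multiplying $a$ by a cutoff equal to one near $\bar D$, we may assume that it is globally Lipschitz with $\|a\|_\infty\le\bar\alpha<\alpha_*$. This changes neither $\tau$ nor the barriers, and it lets us consider routes in all of $\mathbb R^d$. The estimates allow either value $\pm1$ for $\operatorname{sign}(0)$, so we use reflection freely. Constants $C,c>0$ do not depend on $\eta$ or $\epsilon$.

Write $m_t=\sigma(A_t+Z_t)$, where $A_0=-Z_0=a(\theta_0)$ and

$$A_t=\beta_1A_{t-1}+(1-\beta_1)a(\theta_{t-1}),\qquad Z_t=\beta_1Z_{t-1}+(1-\beta_1)\xi_t .$$

With $y_t=(\theta_t-\hat\theta_t)/\eta$ and $s_t=-\operatorname{sign}(A_t+Z_t)$, the updates become

$$(1+\epsilon)y_t=y_{t-1}-\gamma\operatorname{sign}(y_{t-1})+s_t,\qquad \hat\theta_t-\hat\theta_{t-1}=\eta\epsilon y_t. \tag{6}$$

For a suitable $C_0$, the Markov chain $(\theta,\hat\theta,A,Z)$ preserves the bounds

$$\|y\|_\infty\le2/\epsilon,\qquad \|A\|_\infty\le\bar\alpha,\qquad \|A-a(\theta)\|_\infty\le C_0\eta .$$

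From now on we allow any initial state that satisfies them. In particular, $\|y_t-y_{t-1}\|_\infty\le4$ and $\theta_t-\hat\theta_t=o(1)$ uniformly.

The rest of this appendix concerns a single coordinate. It is *frozen at $\alpha$* if $A_t\equiv\alpha$. Put $\Sigma_{j,n}=\sum_{t=j+1}^n(s_t-\gamma)$. If $\operatorname{sign}(y_t)=1$ for $j\le t\le n$, then summing (6) gives

$$y_n+\epsilon\sum_{t=j+1}^ny_t=y_j+\Sigma_{j,n}. \tag{7}$$

Also, $|y_j|\le2$ whenever the sign changes at step $j$.

**Lemma A.1 (Sign noise).** *The function $\Lambda$ is jointly continuous, and is convex and analytic in $\lambda$. On $(-\alpha_*,\alpha_*)$, the root $\kappa$ is unique, continuous and nondecreasing. The function $w(\alpha)=\partial_\lambda\Lambda(\alpha,\kappa(\alpha))$ is continuous and exceeds $\gamma$. Moreover:*

*(i) Uniformly on compact subsets of $\{(\alpha,\mu):|\alpha|<\alpha_*,\ 0<\mu<\kappa(\alpha)\}$, a coordinate frozen at $\alpha$ satisfies*

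$$\mathbb E\,e^{\mu\Sigma_{j,n}+|Z_n|}\le Ce^{-c(n-j)+\beta_1^j|Z_0|}\qquad(0\le j\le n).$$

*(ii) For every $w'<w(\alpha)$,*

$$\mathbb P\Big(\sum_{t=1}^n\tilde s_t^\alpha>nw'\Big)\ge e^{-n\kappa(\alpha)(w(\alpha)-\gamma)-o(n)}.$$

*Proof.* The transition operator $\Pi$ of $\tilde Z$ on $L^2(\mathcal N(0,\nu^2))$ is self-adjoint and compact, with eigenvalues $\beta_1^k$ and a strictly positive kernel. Let $f(z)=e^{-\lambda\operatorname{sign}(\alpha+z)/2}$ and $M=f\Pi f$. The expectation in (2) equals $\langle f,M^{n-1}f\rangle$.

By the Perron–Frobenius theorem, $\|M\|$ is a simple eigenvalue with a positive eigenfunction. Thus $\Lambda=\log\|M\|$, it is analytic in $\lambda$, and $\partial_\lambda\Lambda(\alpha,0)=r(\alpha)$. It is convex as a limit of convex functions. Multiplication by $f$ is strongly continuous in $(\alpha,\lambda)$ and $\Pi$ is compact, so $M$ is norm continuous. Hence $\Lambda$ is jointly continuous, and by convexity so is $\partial_\lambda\Lambda$.

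Testing $M$ on the indicator of $\{z<-\alpha\}$ gives $\Lambda\ge\lambda-C$. So $\Lambda-\gamma\lambda$ starts at zero with negative slope and tends to infinity. This gives uniqueness and continuity of $\kappa$, and the claims about $w$. Monotonicity holds because $\tilde s^\alpha$ decreases with $\alpha$.

For (i), choose $p>1$ and $\delta,c>0$ such that $\Lambda(\alpha-\delta,p\mu)\le p(\gamma\mu-c)$ on the compact set. Drive $Z$ and $\tilde Z$ with the same noise. The event $|\tilde Z_0|\le1$ is independent of that noise. On this event, $s_t\le\tilde s_t^{\alpha-\delta}$ for all but $C\log(2+|Z_0|)$ steps. Therefore

$$\mathbb Ee^{p\mu\Sigma_{0,n}}\le C(2+|Z_0|)^Ce^{-pcn}.$$

Also $\|e^{|Z_n|}\|_{L^q}\le C_qe^{\beta_1^n|Z_0|}$ for every finite $q$. Since $\beta_1<1$, Hölder's inequality proves (i) for $j=0$. The Markov property at time $j$ gives the general case.

For (ii), we use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). When $\Lambda$ is finite and differentiable in $\lambda$, it says that the empirical mean lies in any given neighborhood of $\partial_\lambda\Lambda$ with probability at least $\exp(-n(\lambda\partial_\lambda\Lambda-\Lambda)-o(n))$. Take $\lambda=\kappa(\alpha)$. ∎

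**Lemma A.2 (Pinning).** *Suppose only that $|A_t|\le\bar\alpha$, and put $R=1+|y_0|+\log(2+|Z_0|)$. There are variables $Y_t\ge|y_t|$, depending only on $y_0$, $Z_0$ and this coordinate's noise, such that*

$$\sum_{t=1}^n\mathbb EY_t^p\le C(n+R^{p+1})\qquad(p=1,2).$$

*Proof.* Choose $t_0\le CR$ with $\beta_1^{t_0}|Z_0|\le1$. Let $\bar\Sigma\ge\Sigma$ be the sums for the coordinate frozen at $-\bar\alpha$. By (7), for $n>t_0$,

$$y_n^+\le\max\Big\{|y_0|+4t_0+\bar\Sigma_{t_0,n},\ \ 2+\max_{t_0<j\le n}\bar\Sigma_{j,n}\Big\}.$$

For a fixed small $\mu>0$, Lemma A.1(i) gives $\mathbb P(\bar\Sigma_{j,n}>u)\le Ce^{-\mu u-c(n-j)}$ for $j\ge t_0$ and all real $u$. So the right side has a uniform exponential tail once $n\ge C'R$. Reflection bounds $y_n^-$. For $n<C'R$, take $Y_n=|y_0|+4n$. ∎

**Lemma A.3 (Soft-threshold chain).** *Let $|\alpha|<\alpha_*$. As $j\to-\infty$, the solutions of (3) started from $X_j=\tilde s_j^\alpha$ converge almost surely to an integrable stationary solution. Its mean $v(\alpha)$ is odd and strictly decreasing.*

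*Proof.* For every $K$ there is a finite *merging word* of pushes that sends all of $[-K,K]$ to one point. First, enough pushes $+1$ send this interval to a bounded subset of $[0,\infty)$. Then repeat the pair $(+1,-1)$, which acts on $[-\gamma,\infty)$ as $x\mapsto\max(x-2\gamma,-\gamma)$. Every finite word has positive probability given the past.

Since $\operatorname{soft}(x)\le(x-\gamma)^+$, all the solutions in question lie below

$$\tilde s_t^\alpha+\sup_{j\le t-1}\sum_{k=j+1}^{t-1}(\tilde s_k^\alpha-\gamma).$$

This stationary envelope is integrable by Lemma A.1(i). Reflection gives a lower envelope. Take $K$ large. By ergodicity, there are arbitrarily early times at which both envelopes lie in $[-K,K]$ and the merging word follows. All solutions started before such a time agree after the word. This proves convergence, stationarity and integrability.

Symmetry makes $v$ odd. Since $\operatorname{soft}$ is nondecreasing, $\alpha<\alpha'$ implies $X_0^\alpha-X_0^{\alpha'}\ge\tilde s_0^\alpha-\tilde s_0^{\alpha'}$. Hence $v(\alpha)-v(\alpha')\ge r(\alpha)-r(\alpha')>0$. ∎

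**Lemma A.4 (Creep speed).** *Let $\gamma$ be irrational. Then $v$ is continuous. For a coordinate frozen at $\alpha$,*

$$\frac1N\sum_{t=1}^N\mathbb Ey_t\to v(\alpha)\qquad(N\to\infty,\ \epsilon\to0),$$

*uniformly over $|\alpha|\le\bar\alpha$ and $|y_0|+|Z_0|\le N^{1/4}$.*

*Proof.* Take any sequence of such data whose frozen values converge to some $\alpha$. It suffices to show that the averages converge to $v(\alpha)$, since this implies both continuity and uniformity.

Put $c_t=\operatorname{sign}(y_t)$, and shift $(Z_t,y_t,c_t)$ by an independent uniform time in $\{1,\dots,N\}$. Lemma A.2 bounds the second moments. The shifted processes are therefore tight, and their values of $y$ at time zero are uniformly integrable. Every subsequential limit is a two-sided stationary process with

$$y_t=y_{t-1}-\gamma c_{t-1}+s_t,\qquad s_t=-\operatorname{sign}(\alpha+Z_t),\qquad c_t\in\{\pm1\},\quad c_ty_t\ge0 .$$

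Here $Z$ has the law of $\tilde Z$, and its future innovations are independent of the joint past. Let $X$ be the solution from Lemma A.3 driven by $Z$. We show that, given $Z$, the variable $y_0$ is uniform on $[X_0-\gamma,X_0+\gamma]$. This yields $\mathbb Ey_0=v(\alpha)$.

*Support.* If $|y-x|\le\gamma$, $c\in\{\pm1\}$ and $cy\ge0$, then

$$|y-\gamma c-\operatorname{soft}(x)|\le\gamma. \tag{8}$$

Indeed, for $|x|>\gamma$ the difference equals $y-x$. For $|x|\le\gamma$, we have $\operatorname{soft}(x)=0$ and $|y|\le2\gamma$.

So the events $E_t=\{|y_t-X_t|\le\gamma\}$ increase with $t$, and by stationarity they agree almost surely. Suppose that $\mathbb P(E_0)<1$. For some $K$, with positive probability $E_0$ fails, $|y_0|,|X_0|\le K$, and the merging word follows. The solution of (3) started at $y_0$ then merges with $X$. By (8) it stays within $\gamma$ of $y$. Hence a later $E_t$ holds, a contradiction.

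*Uniformity.* Fix an integer $k\neq0$. Put $\omega=\pi k/\gamma$ and $\chi_t(Z)=\mathbb E[e^{i\omega y_t}\mid Z]$. Then $\chi_t=(-1)^ke^{i\omega s_t}\chi_{t-1}$. By ergodicity $|\chi_t|$ is a constant, and

$$\chi_n=\chi_{-n}\exp\Big(i\omega\sum_{-n<t\le n}s_t\Big).$$

Obtain $Z'$ by resampling $Z_0$ from its conditional law given all other $Z_t$. Then $Z'$ has the same law as $Z$. Only the push at time zero can change, and it does so with positive probability. Comparing the last identity for $Z$ and $Z'$ gives

$$|\chi_0|\,|e^{2i\omega}-1|\,\mathbb P(s_0\ne s_0')\le\sum_\pm\mathbb E|\chi_{\pm n}(Z)-\chi_{\pm n}(Z')|.$$

The right side tends to zero, because $\chi_{\pm n}$ are shifts of $\chi_0$, which can be approximated in $L^1$ by functions of finitely many $Z_t$. Irrationality gives $e^{2i\omega}\ne1$, so $\chi_0=0$. Thus $y_0$ is conditionally uniform modulo $2\gamma$. Together with the support bound, this proves the claim. ∎

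Now let $\mathcal K$ be a compact subset of $\{(\alpha,\lambda):|\alpha|\le\bar\alpha,\ -\kappa(-\alpha)<\lambda<\kappa(\alpha)\}$. Choose $\rho\in(0,1)$ such that $(\pm\lambda)^++\rho<\kappa(\pm\alpha)$ on $\mathcal K$, and put

$$G_\lambda(y,z)=\exp\big((\lambda y)^++\rho|y|+|z|\big).$$

**Lemma A.5 (One block).** *Let $\gamma$ be irrational and $\delta>0$. For a coordinate frozen at $\alpha$, put $G_t=G_\lambda(y_t,Z_t)$ and $u=\epsilon\lambda\sum_{t=1}^Ny_t$. For all large $N$, and then all small $\epsilon$,*

$$\mathbb E\big[e^u(1+2\epsilon G_N)\big]\le e^{\epsilon N(\lambda v(\alpha)+\delta)}(1+\epsilon G_0),$$

*uniformly over $\mathcal K$ and over initial states. For arbitrary $\gamma\in(0,1)$, the same holds with a constant in place of $\lambda v(\alpha)+\delta$.*

*Proof.* We first bound $e^uG_N$ on $\{\operatorname{sign}(y_N)=1\}$. Put $\mu=\lambda^++\rho$. If the sign is constant on $[0,N]$, then (7) gives $u+\mu y_N\le\mu y_0+\mu\Sigma_{0,N}$. Otherwise all $|y_t|$ in the block are at most $2+4N$, so $|u|\le1$ for small $\epsilon$. In that case $y_N\le2+\Sigma_{j,N}$ for some $1\le j\le N$.

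Apply Lemma A.1(i), reflection, and the convexity bound $e^{\beta_1^j|Z_0|}\le1+\beta_1^jG_0$. For large $N$ we get

$$\mathbb E[e^uG_N]\le Ce^{-cN}G_0+C\sum_{j=1}^Ne^{-c(N-j)}(1+\beta_1^jG_0)\le C_1+\tfrac18G_0, \tag{9}$$

with $C_1$ independent of $N$.

Next, for large $N$ and small $\epsilon$,

$$\mathbb Eu\le\epsilon N(\lambda v(\alpha)+\delta/2)+\tfrac18\epsilon G_0. \tag{10}$$

If $|y_0|+|Z_0|\le N^{1/4}$, this follows from Lemma A.4. Otherwise $G_0\ge e^{\rho(|y_0|+|Z_0|)}$ dominates any fixed multiple of $N(|y_0|+N)$, and (10) follows from $|y_t|\le|y_0|+4N$.

Finally, $|u|\le CN$ and $u^2\le C_N\epsilon^2G_0$, so $e^u\le1+u+C_N\epsilon^2G_0$. Take $N\ge4C_1/\delta$ and put $q=\epsilon N(\lambda v(\alpha)+\delta)$. For small $\epsilon$, (9) and (10) bound the desired expectation by

$$1+q+\tfrac12\epsilon G_0\le e^q(1+\epsilon G_0).$$

For arbitrary $\gamma$, use Lemma A.2 in place of Lemma A.4. ∎

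## B Escape proofs

Call a state *good* if $\|Z\|_\infty\le\eta^{-2/3}$. The original initial state is good for small $\eta$. A good state stays good as long as $\|\xi_t\|_\infty\le\eta^{-2/3}$. Over $\eta^{-2}$ steps, this fails with probability at most $e^{-c\eta^{-4/3}}$, which is negligible compared with every $e^{-C/\eta}$.

### B.1 Confinement

Call $U\in C^2$ *admissible* on a compact set $F$ if $-\kappa(-a_i)<\partial_iU<\kappa(a_i)$ on $F$ for all $i$. Take $\mathcal K$ to be a small relative neighborhood of the pairs $(a_i(x),\partial_iU(x))$ with $x\in F$, and define

$$\Psi=e^{U(\hat\theta)/\eta}\prod_{i=1}^d\Big(1+\epsilon\,G_{\partial_iU(\hat\theta)}(y_i,Z_i)\Big).$$

Since $1/\epsilon=o(1/\eta)$, for $\hat\theta$ in a bounded set we have

$$e^{U(\hat\theta)/\eta}\le\Psi\le e^{(U(\hat\theta)+o(1))/\eta+\|Z\|_1}. \tag{11}$$

**Lemma B.1 (Drift).** *Let $\gamma$ be irrational, $U$ admissible on $F$, and $\delta>0$. Fix $N$ large enough. Eventually in the limit (1), every state with $\hat\theta_0\in F$ satisfies*

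$$\mathbb E\Psi_N\le\exp\big(\epsilon N(\nabla U(\hat\theta_0)\cdot b(\hat\theta_0)+\delta)\big)\Psi_0 .$$

*For arbitrary $\gamma\in(0,1)$, we have $\mathbb E\Psi_N\le e^{C\epsilon N}\Psi_0$.*

*Proof.* Put $\lambda=\nabla U(\hat\theta_0)$. Compare the chain with coordinates frozen at $A_0=a(\hat\theta_0)+o(1)$ and driven by the same noise. During the block, $\|A_t-A_0\|_\infty\le C_N\eta$. So the pushes agree outside the event $\mathcal B$ that $|A_{0,i}+Z_{t,i}|\le C_N\eta$ for some $i$ and some $1\le t\le N$.

By Taylor's formula and (6),

$$\frac{U(\hat\theta_N)-U(\hat\theta_0)}\eta=\epsilon\,\lambda\cdot\sum_{t=1}^Ny_t+O_N(\eta).$$

Replacing $\nabla U(\hat\theta_N)$ by $\lambda$ changes each $G$ by a factor $e^{O_N(\eta/\epsilon)}\le2$. The frozen coordinates are independent. Multiplying the bounds of Lemma A.5, and using continuity of $v$, we obtain the claimed bound for $\mathbb E[\Psi_N;\mathcal B^c]$ with $\delta/2$ in place of $\delta$.

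On every path, $\Psi_N\le C_N\Psi_0\exp(\sum_{t\le N}\|\xi_t\|_1)$. Each event making up $\mathcal B$ confines one $\xi_{t,i}$, given the others, to an interval of length $O_N(\eta)$. Hence $\mathbb E[\Psi_N;\mathcal B]\le C_N\eta\Psi_0$. This is absorbed because $\eta=o(\epsilon)$. The proof for arbitrary $\gamma$ is the same. ∎

**Lemma B.2 (Confinement).** *Let $U$ be admissible on $F$, and start from a good state with $\hat\theta_0\in F$ and $U(\hat\theta_0)\le u_0$. Let $\zeta$ be the first multiple of a large fixed $N$ at which $\hat\theta\notin F$. Put $p_T=\mathbb P(\zeta\le T,\ U(\hat\theta_\zeta)\ge u_1)$.*

*(i) If $\eta\epsilon T\to0$, then $p_T\le e^{-(u_1-u_0-o(1))/\eta}$.*

*(ii) Let $\gamma$ be irrational. Suppose that $O\subset F$ is relatively open, $U\le u_0$ on $O$, and $\nabla U\cdot b<0$ on $F\setminus O$. Then $p_T\le(T+1)e^{-(u_1-u_0-o(1))/\eta}$, uniformly in $T$.*

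*Proof.* Stop $\Psi$ at $\zeta$. In case (i), its mean grows by at most $e^{C\epsilon T}=e^{o(1/\eta)}$ up to time $T$.

In case (ii), choose $\delta$ in Lemma B.1 so that blocks starting in $F\setminus O$ do not increase the mean. A block starting in $O$ at most doubles it. From a good state, $\sup_t\mathbb Ee^{\|Z_t\|_1}=e^{o(1/\eta)}$. By (11), each block therefore adds at most $e^{(u_0+o(1))/\eta}$ to the mean.

In both cases, (11) and Markov's inequality finish the proof. ∎

### B.2 Following a route

**Lemma B.3 (Steering).** *Let $\gamma$ be irrational, let $\Gamma$ be a route from $x$ to $x'$, and let $\delta>0$. There is a neighborhood of $x$ with the following property, eventually in the limit (1). From every good state with $\theta_0$ in that neighborhood, the iterate comes within $\delta$ of $x'$ by time $C/(\eta\epsilon)$ with probability at least $e^{-(\operatorname{cost}(\Gamma)+\delta)/\eta}$. If $\Gamma$ has only slides, this holds for all $\gamma\in(0,1)$, with time $C/\eta$.*

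*Proof.* Distances are in the maximum norm. We construct short moves of size $h$, where $\delta$ is small and $h$ is small in terms of $\delta$. We discard the negligible event that the state ceases to be good.

*Short slides.* Start within $h$ of a fixed point $z$, and consider the direction $+e_i$. Put

$$\alpha=a_i(z)+\delta,\qquad n=\left\lceil\frac{(1+\delta)h}{\eta(w(\alpha)-\gamma)}\right\rceil.$$

In $n$ steps the iterate moves by $O(h)$, so $A_{t,i}\le\alpha-\delta/2$ throughout. Drive $\tilde Z$ with the noise of coordinate $i$, and discard the negligible event $|\tilde Z_0|>\eta^{-2/3}$. Then $s_{t,i}\ge\tilde s_t^\alpha$ for all but $O(\log(1/\eta))$ steps.

Each step increases $\theta_i$ by at least $\eta(s_{t,i}-\gamma)$. So $\theta_i$ gains more than $h$ on the event

$$\sum_{t=1}^n(\tilde s_t^\alpha-\gamma)>\frac{n(w(\alpha)-\gamma)}{1+\delta/2}.$$

By Lemma A.1(ii), this event has probability at least $\exp(-((1+\delta)\kappa(\alpha)h+o(1))/\eta)$.

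Any other coordinate $j$ moves by at most $4\eta/\epsilon+\eta\epsilon\sum_{t\le n}Y_{t,j}$. By Lemma A.2, with $R=O(1/\epsilon+\log(1/\eta))$, this bound has mean $o(1)$. It is independent of the event above, because it depends only on the noise of coordinate $j$.

For any $h'\in[0,h]$, stop when $\theta_i$ has first gained $h'$. We reach $\theta_0+h'e_i+o(1)$ with the same exponential probability bound. Reflection handles $-e_i$. In particular, $d$ slides correct any position error of size $h$ to $o(1)$, at an exponential cost of at most $Ch$.

*Short creeps.* Start at $z+o(1)$. Let $F$ be the closed ball of radius $(\sup\|b\|_\infty+2)h$ around $z$. On $F$ we have $\|b-b(z)\|_\infty\le\delta$. The functions $U(x)=\pm\lambda x_i$ with $\lambda=\kappa(-\bar\alpha)/2$ are admissible. By Lemma B.1,

$$\Psi_t\exp\big(-\epsilon t\lambda(\pm b_i(z)+2\delta)\big)$$

is a supermartingale along multiples of $N$, stopped on leaving $F$. Apply the maximal inequality and (11) to these $2d$ processes. With probability tending to one,

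$$\|\hat\theta_t-z-\eta\epsilon t\,b(z)\|_\infty\le3\delta h+o(1)$$

at all block times $t\le h/(\eta\epsilon)$ up to and including the stopping time. This bound rules out leaving $F$. At the last such block time, $\theta$ is within $5\delta h$ of the endpoint of any creep of duration $h$ from $z$. Correcting this error costs at most $C\delta h$.

*Concatenation.* First correct the initial offset from $x$. Then split $\Gamma$ into finitely many short moves and apply the strong Markov property. The slide costs approximate Riemann sums for $\operatorname{cost}(\Gamma)$. The creep corrections total at most $C\delta$ times the total duration of creep. Reducing $\delta$ and then $h$ proves the lemma. ∎

### B.3 The escape laws

Since $\partial D=\partial\bar D$, a route to $\partial D$ extends to a point outside $\bar D$ at arbitrarily small cost. Lemma B.3 applied to the extended route forces an exit. Slides have bounded cost per unit length, so all the minimal costs below are Lipschitz functions.

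*Proof of Theorem 3.2.* Lemma B.3 gives $\mathbb P(\tau\le T)\ge e^{-(B_0(x)+o(1))/\eta}$.

For the converse, let $V(z)$ be the infimal cost of reaching $z$ from $x$ by slides. Appending a short slide shows that, wherever $V$ is differentiable,

$$-\kappa(-a_i)\le\partial_iV\le\kappa(a_i). \tag{12}$$

For small $\delta>0$, the set $F=\{V\le B_0(x)-\delta\}$ is a compact subset of $D$. If $\varphi$ is a sufficiently narrow mollifier, then $U=(1-\delta)\,V*\varphi$ is admissible on $F$ and lies within $C\delta$ of $V$ on $\bar D$.

The iterate is within $o(1)$ of its anchor and moves by $o(1)$ in a block. Hence $\zeta\le\tau$ and $U(\hat\theta_\zeta)\ge B_0(x)-C\delta$. Apply Lemma B.2(i), and let $\delta\to0$. ∎

*Proof of Theorem 3.3.* Write $B_*=B(x_*)$.

*Upper bound.* Since $b$ is continuous and bounded, a solution of $\dot x=b(x)$ starts from every $x\in D$. It either reaches $\partial D$, or it accumulates at a critical point in $\bar D$, because $\nabla L\cdot b<0$ elsewhere. Continuity of $B$ gives $B(x)\le B_*$ in both cases.

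Cover $\bar D$ by finitely many neighborhoods from Lemma B.3. From every good state in $D$, an exit then occurs within $\eta^{-2}$ steps with probability at least $p=e^{-(B_*+\delta)/\eta}$.

After a failed attempt, wait for a good state and try again. Outside the good states, $\|Z\|_\infty$ decreases in mean by at least one per step. So the expected wait is at most $\|Z\|_\infty$, whose mean at the end of an attempt is at most $\eta^{-2/3}+d$. Therefore $\mathbb E\tau\le2\eta^{-2}/p$, uniformly over good initial states. Markov's inequality gives the upper bound in probability.

*Lower bound.* We may assume $B_*>0$. Let $V(z)$ now be the infimal cost of all routes from $x_*$ to $z$. Almost everywhere, it satisfies (12) and $\nabla V\cdot b\le0$, since creep is free.

The set $F=\{V\le B_*-\delta\}$ is a compact subset of $D$. It contains no critical point except $x_*$, because any other critical point $z\in D$ has $V(z)\ge B_*-B(z)=B_*$. Let $O\subset F$ be a small open ball around $x_*$ on which $V\le\delta$. Put

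$$U=(1-\delta)\,V*\varphi+\delta'\big(L-L(x_*)\big).$$

Choose first $\delta'>0$ small and then $\varphi$ narrow. Then $U$ is admissible on $F$ and lies within $C\delta$ of $V$ on $\bar D$.

On $F\setminus O$, the function $\nabla L\cdot b$ is bounded above by a negative constant. By uniform continuity of $b$, the positive part of $\nabla(V*\varphi)\cdot b$ tends uniformly to zero as $\varphi$ narrows. We can thus arrange $\nabla U\cdot b<0$ on $F\setminus O$. Lemma B.2(ii) now gives

$$\mathbb P(\tau\le T)\le(T+1)e^{-(B_*-C\delta)/\eta}.$$

Since $\delta$ is arbitrary, this proves the lower bound in probability, and hence in mean. ∎

## C Proofs of the consequences

*Proof of (5).* The operator $M$ in Lemma A.1 extends to complex $\lambda$ and remains jointly norm continuous. Its simple leading eigenvalue is holomorphic in $\lambda$ near zero. By Cauchy's formula, $\partial_\lambda^2\Lambda$ is continuous at $(0,0)$. Its value there is $\sum_k\mathbb E[\tilde s_0^0\tilde s_k^0]=\varsigma^2$, by the arcsine formula for Gaussian signs.

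As $\gamma\to0$, we have $\alpha_*=O(\gamma)$. Taylor's formula in (2) gives, uniformly for $|\alpha|<\alpha_*$,

$$\kappa(\alpha)=\frac{2(\gamma-r(\alpha))}{\varsigma^2}+o(\gamma)=\frac2{\varsigma^2}\Big(\gamma+\sqrt{2/\pi}\,\frac\alpha\nu\Big)+o(\gamma).$$

Integrate along $\Gamma$. ∎

*Proof of Corollary 4.1.* Cauchy–Schwarz gives $|\partial_iL|\le\sqrt{2H_{ii}L}$. Hence (4) holds, and $\sqrt{2L/H_{\max}}$ is 1-Lipschitz along every axis. An escaping route must raise this function from $0$ to $W$. It can rise only on the uphill parts of slides, where the cost per unit length is at least $\kappa(0)$. For the upper bound, slide a distance $W$ along an axis with $H_{ii}=H_{\max}$. ∎

*Proof of Proposition 4.2.* Let $n=\lfloor C\sigma/\eta\rfloor$. Define a law $\mathbb Q$ by giving $\xi_t$ the conditional mean $-(\nabla L(\theta_{t-1})+e_1)/\sigma$ for $t\le\min(\tau,n)$. Its relative entropy is $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C'n/\sigma^2$.

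Under $\mathbb Q$, until the exit, the optimizer sees gradients with mean $-e_1$. For such gradients, the first coordinate moves at asymptotic speed $\eta\,r(-1/\sigma)\ge c\eta/\sigma$. For large $C$, the ergodic theorem gives $\mathbb Q(\tau\le n)\to1$. The entropy inequality

$$-\log\mathbb P(\tau\le n)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\tau\le n)}$$

proves the claim after enlarging $C$. ∎

*Proof of Theorem 4.3.* For large $\sigma$, condition (4) holds on all of $\mathbb R$, so no cutoff is needed. Since $\ell<1/2$, we may also assume

$$B_+:=\int_0^\ell\kappa(|L'|/\sigma)\,dx\ <\ B_-:=\int_\ell^1\kappa(|L'|/\sigma)\,dx .$$

Start from a good state within $2\eta$ of zero, and take $D=(\ell-1,1)$. Here $B(\ell)=0$ and $B(0)=B_+$. By the uniform upper bound in the proof of Theorem 3.3, $\tau\le e^{(B_++\delta)/\eta}$ with probability tending to one.

Choose a smooth $U$ such that

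- $U=0$ on $[0,\infty)$,
- $-\kappa(|L'|/\sigma)<U'<0$ on $[\ell-1,0)$,
- $U(\ell-1)\ge B_--\delta$.

Apply Lemma B.2(ii) with $F=[\ell-1+\delta,2]$ and $O=(-\delta,2]$. An exit on the left by time $e^{(B_++\delta)/\eta}$ has probability at most $e^{-(B_--B_+-C\delta)/\eta}$, which tends to zero for small $\delta$. By periodicity, from a good state within $2\eta$ of any integer $k$, the iterate crosses $k+1$ before $k-1$ with probability at least $0.9$.

Record a *visit* each time the iterate crosses an integer different from the last one recorded. Call these integers $k_j$. By the ergodic theorem for $Z$, times at which the state is not good have frequency at most $e^{-c\eta^{-4/3}}$.

Visits are much more frequent. Split time into windows of $n=\lceil3/((1-\gamma)\eta)\rceil$ steps. A fraction at least $c^n$ of these windows have $Z_t<-\bar\alpha$ throughout. In each such window the iterate advances by at least $3$, so a visit occurs. Visits therefore have lower frequency at least $e^{-C/\eta}$.

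For small $\eta$, it follows that at most one tenth of the visits occur outside good states in the long run. The strong law for bounded martingale differences gives

$$\liminf_{j\to\infty}k_j/j\ge0.9\cdot0.8-0.1>0 .$$

Thus $\theta_t\to+\infty$ and $L(\theta_t)\to+\infty$.

Finally, signSGD is a birth–death chain on $\eta\mathbb Z$. The ratio of its left and right step probabilities is $\Phi(a)/\Phi(-a)$. For large $\sigma$,

$$\int_0^1\log\frac{\Phi(a(x))}{\Phi(-a(x))}\,dx=\sqrt{8/\pi}\,\frac{L(1)-L(0)}\sigma+O(\sigma^{-3})>0 .$$

For small $\eta$, the increments of its scale function therefore grow exponentially to the right and decay exponentially to the left. The chain tends to $-\infty$ almost surely, and so does its loss. ∎
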